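# Constant-Time Approximation of MAX-2-CSP: a Characterization for Graphs with Boundedly Many Scales

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Drineas and Kannan [8] showed that sampling edges extends the approximation of MAX-CUT to some non-dense graphs. They set the goal of approximating sparser instances of every MAX-2-CSP in constant time and space. We determine when sampling achieves this, for all classes of graphs with a bounded number of *scales*. These include the unweighted graphs whose degrees lie in a bounded number of ranges $[t,2t]$, however large or far apart the ranges are.

The deciding property is *hierarchical density*: there is a nested clustering of bounded depth in which almost every edge looks like an edge of a dense graph on some cluster. We prove the following.

(i) On every hierarchically dense class of weighted graphs, MAX-2-CSP over any fixed alphabet can be estimated to additive error $\epsilon$ in constant time. The algorithm uses random edges, random neighbors, degrees and pair queries. This part needs no assumption on scales.

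(ii) For classes with boundedly many scales, the converse holds. If the class is not hierarchically dense, then for some fixed alphabet and gap, no constant number of these queries distinguishes satisfiable instances from far-from-satisfiable ones.

(iii) In particular, regular graphs of arbitrary degree admit such algorithms for all alphabets exactly when they are close to disjoint unions of dense graphs.

(iv) For polynomially bounded integer weights, the algorithm of (i) runs in a constant number of passes and $O(\log n)$ bits of memory.

The constants depend on the class, the alphabet and $\epsilon$.

## 2 Introduction

A *weighted graph* is a symmetric matrix $w\ge0$ on $V\times V$ with zero diagonal, no zero row, and entries summing to 1. An edge set $F$ contains both orientations of its edges, and $w(F)$ is the sum of its entries. Put $d(u)=\sum_v w(u,v)$ and $P(u,v)=w(u,v)/d(u)$. The *volume* of $A\subseteq V$ is $d(A)=\sum_{u\in A}d(u)$.

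An instance of MAX-2-CSP gives each edge a payoff $f_{uv}:[q]^2\to[0,1]$, with $f_{uv}(a,b)=f_{vu}(b,a)$. Its value is
$$\mathrm{val}=\max_{x\in[q]^V}\sum_{u,v}w(u,v)f_{uv}(x_u,x_v).$$

An algorithm may draw an edge from $w$. For vertices $u,v$ that it has already received, it may draw a neighbor from $P(u,\cdot)$, or ask for $d(u)$, $w(u,v)$ and $f_{uv}$.

A class has a *constant-time scheme* if, for all $q$ and $\epsilon$, a bounded number of queries and arithmetic operations yields $\mathrm{val}\pm\epsilon$. It is *testable* if, for all $q$ and $\epsilon$, a bounded number of queries distinguishes $\mathrm{val}=1$ from $\mathrm{val}\le1-\epsilon$ for 0/1 payoffs. In both cases the success probability must be at least $2/3$.

The *scale* of an edge is
$$\sigma(uv)=d(u)d(v)/w(u,v).$$
In an unweighted graph with $m$ edges it equals $\deg(u)\deg(v)/2m$. A class has *boundedly many scales* if, for some $k$, the quantity $\lfloor\log_2\sigma(e)\rfloor$ takes at most $k$ values in each of its graphs.

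A *hierarchy* of depth $h$ is a sequence of partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_h$, each refining the previous one and ending in singletons. Its parts are called *clusters*. An edge $uv$ is *$K$-dense* if some cluster $C\ni u,v$ has $d(C)\le K\sigma(uv)$. Let $\mathrm{def}_K(G)$ be the least weight of edges that are not $K$-dense, over all hierarchies of depth $K$. A class is *hierarchically dense* if $\mathrm{def}_K(G)\to0$ uniformly on it as $K\to\infty$.

The result is easiest to read for regular graphs.

**Corollary 2.1.** *A class of regular simple graphs has a constant-time scheme if and only if the following holds. For every $\epsilon>0$ there is a $K$ such that each graph in the class, of whatever degree $\Delta$, can be broken into components of at most $K\Delta$ vertices by deleting at most an $\epsilon$ fraction of its edges.*

Such a graph has the single scale $\Delta/|V|$, so an edge is $K$-dense exactly when it lies in a cluster of at most $K\Delta$ vertices. The corollary is therefore a case of our main theorem.

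**Theorem 2.1.** *For a class of weighted graphs with boundedly many scales, the following are equivalent: (a) it is hierarchically dense; (b) it has a constant-time scheme; (c) it is testable. The implications (a)⇒(b)⇒(c) hold for every class.*

The implication (b)⇒(c) is immediate. Section 3 proves (a)⇒(b), and Section 4 proves (c)⇒(a).

**Earlier work.** There are two main lines of constant-time schemes. The first treats dense graphs [15, 16]. Degree-based methods [8, 13] extend it to graphs that are dense after reweighting, which corresponds to depth one here. The second treats bounded-degree *hyperfinite* graphs [18, 20], meaning those that satisfy the condition of Corollary 2.1 with $\Delta$ bounded. Without a degree bound, bipartiteness [7] and then all monotone properties [10] were shown to be testable on minor-closed classes.

The closest structural work is that of Romero, Wrochna and Živný [23]. Their *pliability* unifies dense and sparse conditions that suffice for polynomial-time schemes. On the negative side, Yoshida [25] and Fei [11] classify bounded-degree CSPs by their predicates, with the hard graph chosen by the adversary; see [12] for streaming. Fichtenberger, Peng and Sohler [14] show that infinite testable properties of bounded-degree graphs contain infinite hyperfinite subproperties. Our lower bound has to place hard constraints on an arbitrary given graph. We know of no published characterization of this kind, even for regular graphs.

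**Borrowed tools.** We use rounding by conditioning [1, 22, 26] and local simulation of iterative algorithms [21]. The lower bound uses the fact that random and planted signs agree on forests [17]. It also uses locally independent linear equations [4], arranged as in Tanner's codes [24]. A related dimension count appears in Bartholdi's characterization of amenable groups [2].

## 3 The approximation scheme

Suppose a random small weighted sub-instance covers each edge, in expectation, with its true weight. Its expected optimum is then an upper bound on val. Our algorithm finds the best bound of this kind by convex optimization. The hierarchy appears only in the analysis.

Fix $N$ and $L$, and let $\Lambda=(I+P)/2$ be the lazy walk. For a tree $\tau$ on $[N]$, let $\mu_\tau$ be the law of $X\in V^N$ obtained by drawing one coordinate from $d$ and taking independent $\Lambda$-steps along $\tau$. By reversibility, the starting node does not matter.

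Let $\mu$ be the average of $\mu_\tau$ over all trees. For $a\ne b$, let $\mu_{ab}$ be the average over trees containing $ab$, conditioned on $X_a\ne X_b$. Under $\mu_{ab}$ the pair $(X_a,X_b)$ has law $w$. A fraction $2/N$ of the trees contain $ab$, so
$$r_{ab}(X):=\mu_{ab}(X)/\mu(X)\in[0,N].$$
This ratio can be computed from degree and pair queries on $X$.

For variables $\lambda_{ab}(X)\in[0,L]$ define
$$c_\lambda(u,v)=\sum_{a\ne b}\mathbf E_{\mu_{ab}}\big[\lambda_{ab}(X)\mid X_a=u,\ X_b=v\big],$$
$$\Phi(\lambda)=\mathbf E_\mu\max_{z\in[q]^N}\sum_{a\ne b}\lambda_{ab}(X)\,r_{ab}(X)\,f_{X_aX_b}(z_a,z_b)\;+\;\mathbf E_w(1-c_\lambda)_+ .$$
The sub-instances in the first term give the edge $(u,v)$ expected weight $w(u,v)c_\lambda(u,v)$. The second term pays for any weight left uncovered.

> **The reweighting algorithm**
>
> **Input:** query access to an instance, and parameters $N,L,\epsilon$.
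> **Output:** an estimate of val.
>
> 1. Put $\beta=5(N\ln q+1)/\epsilon$. In $\Phi$, replace $\max_z(\cdot)$ by $\beta^{-1}\ln\sum_z e^{\beta(\cdot)}$, and $s_+$ by $\psi(s)=\beta^{-1}\ln(1+e^{\beta s})$. The result $\tilde\Phi$ satisfies $\Phi\le\tilde\Phi\le\Phi+\epsilon/5$.
> 2. Let $\lambda^0=0,\lambda^1,\dots,\lambda^t$ be projected gradient iterates for $\tilde\Phi$, with $t$ large enough for accuracy $\epsilon/5$. They are defined implicitly and are never stored.
> 3. Estimate $\tilde\Phi(\lambda^t)$ to within $\epsilon/5$, as in Section 3.1, and output the estimate.

**Theorem 3.1.** *For all $q,K,\epsilon$ there are $N,L$ for which the algorithm uses a number of queries and arithmetic operations depending only on $q,K,\epsilon$. On every instance over every weighted graph $G$, its output $U$ satisfies, with probability at least $0.99$,*
$$\mathrm{val}-\epsilon\le U\le \mathrm{val}+\mathrm{def}_K(G)+\epsilon .$$

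**Proof:** Section 3.1 implements steps 2 and 3. It remains to show that
$$\mathrm{val}\le\min\Phi\le\mathrm{val}+\mathrm{def}_K(G)+2\epsilon/5. \tag{3.1}$$
For the left inequality, take $z_a=x_{X_a}$ for an optimal assignment $x$, and use $cf+(1-c)_+\ge f$ for $c\ge 0$ and $f\in[0,1]$.

For the right inequality, we first refine the hierarchy so that short walks spread over every cluster. We then sample along the hierarchy and express that sample as a feasible $\lambda$. The next three lemmas are proved in the Appendix.

**Lemma 3.1.** *Let $0<\eta\le1\le K$. Let $\pi$ be a positive probability distribution on a finite set, and let $a$ be symmetric with $0\le a(x,y)\le K\pi(x)\pi(y)$. There is a partition that cuts $a$-weight at most $2\eta$, in which every part $U$ with more than one element satisfies $\pi(U)\ge\eta/K$ and*
$$a(A,U\setminus A)\ge\eta\,\pi(A)\pi(U\setminus A)\qquad\text{for all }A\subseteq U.$$
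*Moreover, the matrix $T(x,y)=a(x,y)/\pi(x)$ on such a part satisfies $\sum_{s=0}^{r}T^s(x,y)\ge c\,\pi(y)$, where $r$ and $c>0$ depend only on $K,\eta$.*

**Lemma 3.2.** *Let $F$ be a set of $K$-dense edges for a hierarchy of depth $h$, and let $0<\eta\le1$. There are successively finer partitions $\mathcal Q_0,\dots,\mathcal Q_h$, ending in singletons, and a set $F'\subseteq F$ with $w(F\setminus F')\le2h\eta$, with the following properties.*

1. *Each $e\in F'$ has a level $j$: its ends lie in one part $C\in\mathcal Q_j$ and in different parts of $\mathcal Q_{j+1}$. Moreover $d(C)\le K\sigma(e)$.*
2. *For a part $B$ of any $\mathcal Q_j$, let $P_B$ be $P$ restricted to the edges of $F'$ inside $B$. Then $\sum_{s=0}^RP_B^s(u,v)\ge c\,d(v)/d(B)$ for all $u,v\in B$.*

*Here $R\ge2$ and $0<c\le1$ depend only on $K,h,\eta$.*

Given these partitions, label the complete $M$-ary tree of depth $h$ at random. The root receives $C\in\mathcal Q_0$ with probability $d(C)$. Each child of a node labelled $C\in\mathcal Q_j$ independently receives a part $B\subseteq C$ of $\mathcal Q_{j+1}$, with probability $d(B)/d(C)$. Each leaf $a$ thus receives a vertex $X_a$.

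Put $g_j(u,v)=d(C)/\sigma(uv)\le K$ if $uv\in F'$ has level $j$ and lies in $C\in\mathcal Q_j$. Otherwise put $g_j(u,v)=0$. There are $n_j$ ordered pairs of leaves whose lowest common ancestor has depth $j$, and we give each such pair the weight $\omega_{ab}=g_j(X_a,X_b)/n_j$. For $u,v\in C$, such a pair equals $(u,v)$ with probability $d(u)d(v)/d(C)$. Hence every edge of $F'$ receives expected weight exactly $w(u,v)$.

**Lemma 3.3.** *If $M$ is large in terms of $q,K,h,\epsilon$, then*
$$\mathbf E\max_z\sum_{a\ne b}\omega_{ab}f_{X_aX_b}(z_a,z_b)\le\mathrm{val}+\epsilon/5 .$$

Apply these lemmas to the $K$-dense edges of an optimal hierarchy, with $h=K$ and $2h\eta=\epsilon/5$.

At each internal node, link its first leaf to the first leaves of its other children. The links form a tree on the leaves, and the sample is a Markov chain along that tree. A link belonging to a node labelled $B$ has transition probability $d(v)/d(B)$.

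Replace each link by a path of $R$ steps. Draw its interior vertices, given its ends, with probability proportional to the product of the entries of $(I+P_B)/2$ along the path. This gives a fixed tree $\tau$, whose size we take as $N$, and a law $\mu^*$ on $V^N$. By Lemma 3.2(2),
$$\mu^*\le L_0\,\mu_\tau,\qquad L_0=(2^R/c)^{M^h}.$$

Suppose $\mu^*(X)\omega_{ab}(X)>0$, where the lowest common ancestor of $a$ and $b$ has depth $j$ and label $C$. The $\tau$-path from $X_a$ to $X_b$ stays in $C$, moves only along $F'$, and joins different parts of $\mathcal Q_{j+1}$. It therefore uses an edge $e$ of level $j$, and $\sigma(e)\ge d(C)/K$. Replace that step of $\tau$ by $ab$ to obtain a tree $\tau'$. Then
$$\frac{\mu_\tau(X)}{\mu_{\tau'}(X)}=\frac{\sigma(X_aX_b)}{\sigma(e)}\le\frac K{g_j(X_a,X_b)}.$$
Also $\mu_{\tau'}(X)\le N^N\mu_{ab}(X)$. Thus $\mu^*\omega_{ab}\le L\mu_{ab}$ for $L=KL_0N^N$.

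Set $\lambda_{ab}=\mu^*\omega_{ab}/\mu_{ab}$ where the numerator is positive, and $\lambda_{ab}=0$ elsewhere. This $\lambda$ is feasible, and $c_\lambda$ is the indicator of $F'$. The first term of $\Phi(\lambda)$ is the expectation in Lemma 3.3. The second is $1-w(F')\le\mathrm{def}_K(G)+\epsilon/5$. This proves (3.1). ⋄

### 3.1 Sampling

**Lemma 3.4.** *Steps 2 and 3 can be carried out with probability $0.99$, using a number of queries and operations that depends only on $q,N,L,\epsilon$.*

**Proof:** Regard $\lambda$ as an element of $L^2(\mu;\mathbb R^{N(N-1)})$. By Jensen's inequality and $\mu_{ab}\le N\mu$, the linear map $\lambda\mapsto c_\lambda\in L^2(w)$ has norm bounded in terms of $N$. So $\tilde\Phi$ is convex, and its gradient is $B$-Lipschitz for some $B=B(N,\beta)$.

Projected gradient descent with step $1/B$ has error at most $B\|\lambda^0-\lambda^{\rm opt}\|^2/2t$ after $t$ steps [3]. This is at most $BN^2L^2/2t$, so a constant $t$ suffices.

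The projection clips each coordinate to $[0,L]$, and the gradient is
$$(\nabla\tilde\Phi)_{ab}(X)=r_{ab}(X)\Big(\big\langle f_{X_aX_b}(z_a,z_b)\big\rangle-\psi'\big(1-c_\lambda(X_a,X_b)\big)\Big).$$
Here $\langle\cdot\rangle$ averages over $z$ with the exponential weights of step 1. Hence $\lambda^{i+1}(X)$ is a uniformly Lipschitz function of $\lambda^i(X)$ and the numbers $c_{\lambda^i}(X_a,X_b)$. That function can be computed from queries on $X$.

We can sample $\mu_{ab}$ given $(X_a,X_b)$ by choosing a tree that contains $ab$ and walking outward. Induction on $i$ now shows that $\lambda^i(X)$ and $c_{\lambda^i}(u,v)$ can be estimated to any prescribed expected absolute error with boundedly many queries, uniformly in $X$ and $uv$. Finally, average over samples from $\mu$ and $w$, and apply Markov's inequality. ⋄

### 3.2 Examples

*Dense cores.* Suppose all but $\epsilon m$ of the $m$ edges of an unweighted graph lie among $\sqrt{Cm}$ vertices. Discard the edges at core vertices of degree below $\epsilon\sqrt{m/C}$. The remaining core edges have scale at least $\epsilon^2/2C$. So $\mathrm{def}_K\le2\epsilon$ for $K\ge2C/\epsilon^2$, using only the cluster $V$.

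*Hubs.* Suppose all edges but weight $\epsilon$ join ancestors to descendants in a rooted forest of height $h$. Use the subtrees $T_v$ as clusters. An edge from $v$ to a descendant has scale at least $d(v)$. The vertices with $d(T_v)>Kd(v)$ have total volume at most $h/K$. Thus $\mathrm{def}_K\le\epsilon+2h/K$ for $K>h$.

In a proper minor-closed class, each graph has a random vertex subset that contains every vertex with probability at least $1-\epsilon/2$ and induces a graph of this form, with $h$ bounded ([9]; see [10, Theorem 8]). Such classes are therefore hierarchically dense for all weights.

*Blow-ups.* Replacing every vertex by the same number of twins preserves volumes and scales, and costs one more level. This gives examples of all intermediate densities.

*A non-example.* Join two cells of an $n\times n$ board if they share a row or a column. A set of $Kn$ cells has at most $(K/\epsilon)^2$ members with $\epsilon n$ neighbors inside the set in both directions. So any partition into such sets cuts at least about half of the edges. By Corollary 2.1 this class has no scheme, although every edge lies in an $n$-clique.

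## 4 Lower bound

**Theorem 4.1.** *A testable class with boundedly many scales is hierarchically dense.*

Suppose not. Then there are $\epsilon_0>0$ and graphs $G_n$ in the class with $\mathrm{def}_n(G_n)\ge\epsilon_0$. After passing to a subsequence, we can split the edges into $E_1,\dots,E_k$ so that, for a constant $D$,
$$S_j\le\sigma(e)\le DS_j\quad(e\in E_j),\qquad S_j/S_{j+1}\to0 .$$
Fix a nonprincipal ultrafilter on the indices. Limits and the phrase "almost all $n$" refer to it. Constants never depend on $n$. We prove the following by induction on $j$.

**Claim $j$.** *For every $\epsilon>0$ there is a $K$ such that, for almost all $n$, some partition of $V$ cuts weight at most $\epsilon$ from $E_1\cup\dots\cup E_j$, and each of its non-singleton parts has volume at most $KS_j$.*

Claim 0 holds with singletons. Suppose $\mathcal R_1,\dots,\mathcal R_j$ are given by Claims $1,\dots,j$. Form a hierarchy from $\{V\}$, the common refinements $\mathcal R_j,\ \mathcal R_j\wedge\mathcal R_{j-1},\dots$, and the singletons. An edge of $E_i$ that is cut by none of $\mathcal R_i,\dots,\mathcal R_j$ is $K$-dense. So all but weight $j\epsilon$ of $E_1\cup\dots\cup E_j$ is $K$-dense. For $j=k$ this contradicts the choice of $G_n$, and proves the theorem.

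Now fix $j$ and assume the earlier claims. Write $S=S_j$ and $\nu=d/S$. We may assume $S\le1$, since otherwise the partition $\{V\}$ proves the claim. Call the edges of $E_1,\dots,E_{j-1}$ *low*. For $uv\in E_j$,
$$S\nu(u)\nu(v)/D\le w(u,v)\le S\nu(u)\nu(v).$$
In particular, every $E_j$-neighborhood has $\nu$-measure at most $D$.

For any $\eta,\xi>0$ and almost all $n$, Claim $j-1$ gives a partition into *cells* that cuts low weight at most $\eta$. Each cell is either *small*, meaning $\nu(C)\le\xi$, or a single vertex, which we then call *large*.

We use three hard distributions. The first forces $E_j$ to consist of dense patches. The second forces the patches into bounded groups. The third prevents shared vertices and low edges from tying different groups together.

### 4.1 What a tester sees

A tester with $Q$ queries can be simulated from a fixed forest with $Q$ roots, branching $Q$ and depth $Q$. Let $N$ be the number of its nodes. Each root receives an independent vertex from $d$. Each other node receives a random neighbor of its parent's vertex. The tester learns nothing about the constraints beyond those between these visited vertices $X_a$.

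To refute a tester with gap $\omega$, it is enough to give two distributions on instances over the same graph with these properties:

- YES instances have value 1.
- NO instances have value at most $1-\omega$ with probability at least $0.99$.
- With probability at least $0.9$ over $X$, the constraints between visited vertices have the same law in both.

Call a node an *entry* if it is a root or was reached by an edge that is not low. Cutting the forest above every entry splits it into *blocks*. Order the blocks by the depths of their entries. Then no earlier block lies below the entry of a later one.

An edge that is not low has $P(u,v)\le\nu(v)$, and also $d(v)\le\nu(v)$. Let $a,a'$ be nodes at distance $t\ge0$ in the subtree of a node $e$. Conditionally on the vertices at all nodes outside that subtree, reversibility gives
$$\Pr[\,e\text{ is an entry},\ X_a=u,\ X_{a'}=v\,]\le\nu(u)P^t(u,v). \tag{4.1}$$

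Call $X$ *typical* if every block stays in one cell and no small cell is visited by two blocks. Each step of the forest has law $w$. Together with (4.1), this shows that $X$ is typical with probability at least $1-N\eta-N^3\xi$.

### 4.2 Most edges lie in patches

Call $F\subseteq E_j$ *$\gamma$-thin* if every vertex set $U$ with $\nu(U)\le2D$ spans $F$-weight at most $\gamma S$.

**Lemma 4.1.** *For every $\epsilon>0$ there is a $\gamma>0$ such that, for almost all $n$, every $\gamma$-thin set has weight at most $\epsilon$.*

**Proof:** Take $N$ from the tester for $q=2$ and gap $\epsilon/8$. Choose $\eta$ and $\xi$ small in terms of $N,\epsilon,D$, and then choose $\gamma$ much smaller. Suppose $F$ is $\gamma$-thin and $w(F)>\epsilon$.

There are at most $1/(\xi S)$ large cells. Each meets $F$-weight at most $\gamma S$, by thinness of its closed $F$-neighborhood. The $F$-edges inside small cells weigh at most $S\sum_C\nu(C)^2\le\xi$. Remove both kinds of edges from $F$, leaving $w(F)\ge\epsilon/2$.

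Give each unordered pair of cells a sign $s(C,C')$. On $uv\in F$ require $x_ux_v=s(C(u),C(v))$, where $x_u\in\{\pm1\}$ and $C(u)$ is the cell of $u$. All other edges are always satisfied. In YES, $s(C,C')=y_Cy_{C'}$ for uniform signs $y_C$. In NO, the signs are independent and uniform.

*The value in NO.* Form a random set $U$ by picking at most one vertex from each small cell, independently, with $v$ picked with probability $\nu(v)/\xi$. For every $x$,
$$\sum_{uv\in F}w(u,v)\,s\,x_ux_v=\mathbf E_U\sum_{uv\in F\cap U^2}\frac{\xi^2w(u,v)}{\nu(u)\nu(v)}\,s\,x_ux_v .$$
The coefficients on the right are at most $\xi^2S$. For fixed $U$, different edges have independent signs. The subgaussian maximal inequality over the $2^{|U|}$ assignments then bounds the expected maximum by $2\xi^2S\sqrt{|U|\,|F\cap U^2|}$.

We have $\mathbf E|U|\le1/(\xi S)$ and $\mathbf E|F\cap U^2|\le D/(\xi^2S)$. So the expected maximum of the left side is at most $2\sqrt{D\xi}$. For small $\xi$, the value is at most $1-\epsilon/8$ with probability $0.99$.

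*The view.* Join two cells if an $F$-edge between visited vertices connects them. If this graph is a forest, its signs are independent and uniform in both distributions.

Suppose that $X$ is typical and the graph has a cycle. The last block on the cycle contains nodes $a,a'$ that are $F$-adjacent to nodes $b,b'$ in two different earlier blocks. Let $e$ be its entry, and let $e'$ be the entry of the later of those two blocks. Fix these six nodes.

Put $p(y,y')=\Pr[e'\text{ is an entry},X_b=y,X_{b'}=y']$. By (4.1), $p(y,y')\le S\nu(y)\nu(y')$, and $p$ sums to at most 1. Let $\mathsf F$ be the operator on $L^2(\nu)$ whose kernel is the indicator of $F$. Let $\Psi$ be the kernel of $\mathsf FP^t\mathsf F$, where $t$ is the distance from $a$ to $a'$. By (4.1) at $e$, the probability of this configuration is at most
$$\sum_{y,y'} p(y,y')\Psi(y,y')\le\sqrt S\,\|\mathsf FP^t\mathsf F\|_{HS}\le\sqrt{S\,\mathrm{tr}\,\mathsf F^4}.$$
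The first step is Cauchy–Schwarz. The second is Hölder's inequality for Schatten norms, with $\|P\|\le1$.

The edges of $F$ have total $\nu\otimes\nu$-measure at most $D/S$. For each of them, the $F$-edges between the neighborhoods of its two ends have measure at most $D\gamma$, by thinness. Hence $\mathrm{tr}\,\mathsf F^4\le D^2\gamma/S$.

So the laws of the views differ with probability at most $N\eta+N^3\xi+N^6D\sqrt\gamma<0.1$. This refutes the tester. ⋄

**Lemma 4.2.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for almost all $n$, all but weight $\epsilon$ of $E_j$ is a disjoint union of edge sets $F_i$, on vertex sets $V_i$ called patches, with these properties:*

1. *$w(F_i)\ge\delta S$ and $\delta\le\nu(V_i)\le2D$.*
2. *For $A\subseteq V_i$, the $F_i$-weight from $A$ to $V_i\setminus A$ is at least $\delta\min\{d(A),d(V_i\setminus A)\}$.*
3. *Each vertex lies in at most $1/\delta$ patches.*

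**Proof:** Take $\gamma\le1$ from Lemma 4.1. While the unused part of $E_j$ is not $\gamma$-thin, choose a set $U$ witnessing this. Apply Lemma 3.1 to its unused edges, with $\pi=d/d(U)$, $a=w/d(U)$, $K=2D$ and $\eta=\gamma/8D$.

Weight at most $\gamma S/2$ is cut, and there are at most $2D/\eta$ non-singleton parts. So one part spans weight $\Omega(S)$. Take it as $V_i$, and take its unused edges as $F_i$. Properties 1 and 2 follow.

For $u\in V_i$ we have $d(V_i\setminus\{u\})\ge w(F_i)/2=\Omega(d(u))$. By property 2, $F_i$ uses a constant fraction of the weight at $u$. Property 3 follows after decreasing $\delta$. The edges left at the end form a thin set. ⋄

Fix such patches; there are at most $1/(\delta S)$ of them. We use property 2 as follows. Suppose each $u\in V_i$ holds a value for patch $i$, and let $y_i$ be the value held by the largest volume in $V_i$. If the patch edges whose ends disagree about their patch have total weight at most $\omega$, then
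$$d\big(\{u:\text{ for some }i,\ u\in V_i\text{ holds a value other than }y_i\}\big)\le\omega/\delta. \tag{4.2}$$

### 4.3 Patches form bounded groups

We need a construction on graphs of bounded degree, which is proved in the Appendix.

**Lemma 4.3.** *For all $\Delta\ge1$ and $0<\alpha\le1$ there are $q_0$ and $\beta>0$ such that the following holds for every $K$. Let $H$ have $|H|$ vertices and maximum degree at most $\Delta$. Suppose it cannot be broken into components of at most $K$ vertices by deleting at most $\alpha|H|$ edges. Then there are two distributions of vertex and edge constraints on $H$, over $[q_0]$, such that:*

- *YES instances are satisfiable.*
- *With probability $0.99$, every assignment violates at least $\beta|H|$ constraints of a NO instance.*
- *The edge constraints are fixed, and the constraints at any $K$ vertices have the same law in both distributions.*

For an integer $R'$, define the symmetric *flow* between patches by
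$$\phi(i,i')=\sum_{t=0}^{R'}\sum_{u\in V_i}\nu(u)P^t(u,V_{i'}).$$
Its row sums are at most $\phi_0=2D(R'+1)/\delta$. Given a partition of the patches into groups, call two patches *separated* if their groups differ.

**Lemma 4.4.** *For all $R'$ and $0<\zeta\le1$ there are a constant $K$ and partitions of the patches into groups of size at most $K$ such that, for every $\xi>0$ and almost all $n$,*
$$S\sum_{\substack{i,i'\text{ separated}\\ \phi(i,i')\ge\xi}}\phi(i,i')\le\zeta .$$

**Proof:** The function $m(\theta)=\lim S\sum_{\phi(i,i')\ge\theta}\phi(i,i')$ is monotone and at most $\phi_0/\delta$. Choose $0<\theta\le1$ with $m(\xi)-m(\theta)<\zeta/2$ for all $\xi>0$. Let $H$ join two distinct patches if their flow is at least $\theta$. Its degrees are at most $\phi_0/\theta$.

If $|H|\le\zeta/(2\phi_0S)$, singleton groups suffice, so assume $|H|$ is larger. It is enough to break $H$ into bounded components by deleting $\alpha|H|$ edges, where $\alpha=\zeta\delta/4\phi_0$. Suppose this is impossible for a given $K$. We transfer the instances of Lemma 4.3 to $G$.

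Put $\theta'=\theta/(4D(R'+1)^2)$. The *list* of a vertex $u$ consists of the patches $i$ with $P^t(u,V_i)\ge\theta'$ for some $0\le t\le R'$. It contains every patch containing $u$, and it has at most $\ell=(R'+1)/(\delta\theta')$ members.

The label of $u$ stores a value in $[q_0]$ for each patch on its list. The label is *valid* if these values satisfy all constraints of $H$ within the list. An edge of $G$ is satisfied if both of its labels are valid and agree on their common patches. YES instances then have value 1.

Consider a labelling that violates weight $\omega$, and define $y_i$ as in (4.2). Call a vertex *wrong* if its label is invalid, or if it disagrees with $y_i$ for a patch $i$ containing it. The wrong vertices have volume at most $\omega+\omega/\delta$.

If $y$ violates the vertex constraint at $i$, then all of $V_i$ is wrong. So there are $O(\omega/S)$ such violations.

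Suppose $y$ violates the constraint on an edge $ii'$. Measure walks by the $\nu$-measure of their start times their transition probabilities. The walks of length at most $R'$ from $V_i$ to $V_{i'}$ have measure at least $\theta$. By the Markov property, those that visit a vertex without $i'$ on its list have measure at most $2D(R'+1)^2\theta'=\theta/2$.

Each remaining walk has a violated edge or a wrong end. Otherwise its first vertex would validly store both $y_i$ and $y_{i'}$. In the whole graph, walks with a violated edge or a wrong end have measure $O(\omega/S)$, and each serves at most $\delta^{-2}$ pairs of patches. So there are also $O(\omega/S)$ violations of this kind.

As $|H|=\Omega(1/S)$, NO instances have $\omega=\Omega(1)$ with probability $0.99$. Neither this gap nor the alphabet depends on $K$, so we may take $N$ from the corresponding tester. Its view involves at most $N\ell$ patches. For $K\ge N\ell$ the two views have the same law, a contradiction. ⋄

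### 4.4 Low edges rarely join different groups

Fix $R$. A *route* is a walk $u_0,\dots,u_t$ along low edges, with $0\le t\le R$, together with separated patches $V_i\ni u_0$ and $V_{i'}\ni u_t$. Its weight is $d(u_0)\prod_sP(u_{s-1},u_s)$.

**Lemma 4.5.** *For all $R$ and $\epsilon'>0$ there is a $K$ such that, for almost all $n$, the patches can be put into groups of size at most $K$ for which the routes have total weight at most $\epsilon'$.*

**Proof:** Choose the constants in the following order.

1. Put $\omega_0=\epsilon'\delta^2/\big(8(R+1)(R+2/\delta)\big)$.
2. Take $N$ from the tester for $q=2$ and gap $\omega_0$, and put $R'=\max(N,R)$.
3. Choose $\eta$ and $\zeta$ small.
4. Take $K$ and the groups from Lemma 4.4.
5. Choose $\xi$ small.

Suppose the routes weigh more than $\epsilon'$. Those that leave their cell weigh at most $R(R+1)\eta/\delta^2$. A route inside a large cell has length zero and $\phi(i,i')\ge\xi$, so such routes weigh at most $\zeta$. Discard both kinds. Routes of weight at least $\epsilon'/2$ remain, each inside a small cell.

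Let $A(i)$ be the group of patch $i$. Choose a sign $s(C,A)$ for each cell $C$ and group $A$. On a low edge inside a cell, require $x_u=x_v$. On $uv\in F_i$, require
$$s(C(u),A(i))\,x_u=s(C(v),A(i))\,x_v .$$
All other edges are always satisfied. In YES, $s(C,A)=z_Cz_A$ for uniform signs $z$, and $x_u=z_{C(u)}$ satisfies every edge. In NO, the signs are independent and uniform.

*The value in NO.* Fix signs $y_i$ for the patches. Say that a route in the cell $C$ *conflicts* if $y_iy_{i'}\ne s(C,A(i))\,s(C,A(i'))$. Since $A(i)\ne A(i')$, this has probability $1/2$.

The conflicting weight is a sum of independent contributions from the small cells, with mean at least $\epsilon'/4$. The contribution of $C$ is at most $(R+1)d(C)/\delta^2$, and $\sum_Cd(C)^2\le\xi S$. By Hoeffding's inequality, the sum is below $\epsilon'/8$ with probability $\exp(-\Omega(1/(\xi S)))$. There are at most $2^{1/(\delta S)}$ choices of $y$, and $S\le1$. So for small $\xi$, with probability $0.99$, every $y$ has conflicting weight at least $\epsilon'/8$.

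Now let $x$ violate weight $\omega$. Regard $s(C(u),A(i))x_u$ as the value that $u$ holds for patch $i$, and define $y$ as in (4.2). A conflicting route has a violated edge, or an end that disagrees with $y$. The conflicting weight is therefore at most $(R+1)(R\omega+2\omega/\delta)/\delta^2$. Hence $\omega\ge\omega_0$.

*The view.* Join a cell $C$ to a group $A$ if a visited vertex of $C$ lies in a patch of $A$. The view depends only on the signs of this bipartite graph. If it is a forest, these signs have the same law in YES and NO.

Suppose that $X$ is typical and there is a cycle. The first block to visit a cell already reveals all edges at that cell: a small cell is visited by only one block, and a large cell is a single vertex. Take the cell on the cycle whose first block comes last. That block contains nodes $a,a'$ with $X_a\in V_i$ and $X_{a'}\in V_{i'}$, where $i,i'$ are separated and both of their groups were met by earlier blocks.

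By stationarity and Lemma 4.4, this happens with $\phi(i,i')\ge\xi$ with probability at most $N^2\zeta$.

For the case $\phi(i,i')<\xi$, fix $a,a'$ and the entry $e$ of their block, and condition on the nodes outside the subtree of $e$. The groups met by those nodes contain at most $NK/\delta$ patches. By (4.1), each pair of these patches with flow below $\xi$ occurs with probability less than $\xi$.

So the laws of the views differ with probability at most
$$N\eta+N^3\xi+N^2\zeta+N^3(NK/\delta)^2\xi<0.1 .$$
This refutes the tester. ⋄

### 4.5 Completing the induction

Given $\epsilon$, take the patches of Lemma 4.2. By the earlier claims, all but weight $\epsilon/2$ of the low edges are $O(1)$-dense in a hierarchy of bounded depth. Apply Lemma 3.2 to those edges, and let $\mathcal B=\mathcal Q_0$. We may arrange that $\mathcal B$ cuts low weight at most $\epsilon$.

A non-singleton $B\in\mathcal B$ is connected by $F'$. It therefore contains an edge of $F'$ at the level where it splits, and so $d(B)=O(S_{j-1})$.

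Apply Lemma 4.5 with the constants $R,c$ of Lemma 3.2 and with $\epsilon'=c\epsilon^2$. Lemma 3.2(2) gives
$$\sum_{B\in\mathcal B}\ \sum_{u,v\in B}\frac{d(u)d(v)}{d(B)}\,\mathbf 1[\,u\in V_i,\ v\in V_{i'}\text{ for some separated }i,i'\,]\le\epsilon^2. \tag{4.3}$$

Call $B$ *active* if the vertices lying in patches make up at least an $\epsilon$ fraction of its volume. In each active $B$, choose such a vertex $v$ with probability proportional to $d$, and assign to $B$ the group of one of the patches of $v$. Call $u\in B$ *misplaced* if it lies in a patch of another group. By (4.3), the expected misplaced volume is at most $\epsilon$. Fix a choice that achieves this.

Merge the active parts assigned to the same group, and keep the other parts as they are. A merged part contains an $\epsilon$ fraction of vertices lying in patches, but some of them may be misplaced, so we check its volume separately.

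Call a merged part *oversized* if its volume exceeds $4DKS/\epsilon$. The patches of its group have volume at most $2DKS$. Hence at least half of its patch vertices, by volume, are misplaced. Undo the merging in every oversized part. The patch vertices in these parts have total volume at most $2\epsilon$.

All non-singleton parts now have volume $O(S)$. A patch edge is cut only if one of its ends is misplaced, lies in an inactive part, or lay in an oversized part. Such ends have total volume at most $4\epsilon$. Adding the cut low edges and the edges of $E_j$ outside the patches, the cut weight is at most $10\epsilon$. This proves Claim $j$, and with it Theorem 4.1. ⋄

**Remark:** For isomorphism-closed classes of regular simple graphs, the same conclusion holds in the usual model [19], in which an algorithm may name any vertex and ask for its $i$-th neighbor. Permute the names and the adjacency lists at random. A new name is then a uniform unseen vertex, and a new list position is a uniform unlisted neighbor. Our queries simulate both by rejection sampling.

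## 5 The pass-efficient model

Suppose the edges of an $n$-vertex instance are stored in arbitrary order, with polynomially bounded integer weights and payoffs of $O(\log n)$ bits.

**Corollary 5.1.** *For fixed $q,K,\epsilon$, the guarantee of Theorem 3.1 can be achieved with $O(1)$ passes, $O(\log n)$ bits of memory, and $O(1)$ word operations per edge read.*

**Proof:** Each query takes one pass. Degrees and pairs are found by summing or searching. Random edges and neighbors are found by weighted reservoir sampling [8, Lemma 3.3]. The ratios $r_{ab}$ do not change when $w$ is rescaled, and they are rationals with $O(\log n)$ bits. The Lipschitz estimates in Lemma 3.4 allow all further arithmetic to be done with constant precision. ⋄

For comparison, the two-pass MAX-CUT algorithm of [5] applies to all graphs of average degree $\Delta=n^{\Omega(1)}$, using space $\tilde O(n/\Delta)$. Corollary 5.1 needs structure and more passes, but only logarithmic space.

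## 6 Conclusions and Future Directions

For classes with boundedly many scales, hierarchical density is exactly the condition under which every MAX-2-CSP can be approximated from a constant number of samples. On these classes, testing satisfiability with constantly many queries is possible only when estimating the optimum is. The reweighting algorithm, with suitable parameters, succeeds whenever any constant-query algorithm does.

Several questions remain.

- The proof of necessity is an induction over scales. It gives no characterization when their number is unbounded.
- Lemmas 4.1 and 4.5 use only Boolean parity constraints, while Lemma 4.4 uses a larger alphabet. The classes that admit a scheme for MAX-CUT alone may form a larger family.
- Our constants are very large, and polynomial bounds would be valuable.
- The lower bound concerns query algorithms. We do not know the corresponding characterization for arbitrary multi-pass algorithms.

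## Appendix

**Proof of Lemma 3.1:** Repeatedly split a part along a cut that violates the stated inequality. Each ordered pair is separated at most once, so the weight cut is at most $\eta$. Then break every part with $\pi(U)<\eta/K$ into singletons. This cuts at most $K\sum\pi(U)^2\le\eta$ more.

Fix a remaining non-singleton part $U$, and put $\rho=\pi(U)$. The function $g_t(x,y)=\sum_{s\le t}T^s(x,y)/\pi(y)$ is symmetric. Suppose $g_t(x,\cdot)\ge c_t$ on a nonempty set $A$ with $\pi(A)<2\rho/3$. Let
$$B=\{y\in U\setminus A:\ a(A,y)\ge\eta\,\pi(A)\pi(y)/2\}.$$
The cut inequality and the bound $a(A,y)\le K\pi(A)\pi(y)$ give $\pi(B)\ge\eta\rho/6K$. On $A\cup B$ we have $g_{t+1}(x,\cdot)\ge c_t\eta\pi(A)/2$.

Start with $A=\{x\}$ and $c_0=1/\pi(x)$. The first step gives $c_1=\eta/2$, and afterwards $\pi(A)\ge\eta^2/6K^2$. So for $t=\lceil4K/\eta\rceil$ we have $g_t(x,\cdot)\ge c'$ on a set of measure at least $2\rho/3$, where $c'>0$ depends only on $K,\eta$. Two such sets overlap in measure at least $\rho/3$. Therefore
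$$(t+1)\,g_{2t}(x,y)\ge\sum_z\pi(z)g_t(x,z)g_t(z,y)\ge c'^2\rho/3 .\qquad\diamond$$

**Proof of Lemma 3.2:** We build $\mathcal Q_j$, refining $\mathcal P_j$, from the singletons upward. For $C\in\mathcal P_j$, let $F_C$ be the edges of $F$ inside $C$ that are cut by $\mathcal P_{j+1}$. They satisfy $w(u,v)\le Kd(u)d(v)/d(C)$.

Apply Lemma 3.1 to the parts $B\subseteq C$ of $\mathcal Q_{j+1}$. Take $\pi(B)=d(B)/d(C)$, and let $a(B,B')$ be the $F_C$-weight from $B$ to $B'$ divided by $d(C)$. Merge the parts as the lemma prescribes, and put the uncut edges of $F_C$ into $F'$. Each level loses weight at most $2\eta$, and property 1 holds.

Property 2 is trivial for singletons and is inherited by parts that are not merged. Let $\hat B$ be a union of several parts. Put $E(u,v)=d(v)/d(B)$ when $u,v$ lie in the same constituent part $B$, and $E(u,v)=0$ otherwise. By induction, $E\le c^{-1}\sum_{s\le R}P_{\hat B}^s$ entrywise. For $u\in B$ and $v\in B'$,
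$$\big[E(P_{\hat B}E)^s\big](u,v)\ge T^s(B,B')\,d(v)/d(B').$$
Sum over $s\le r$. By Lemma 3.1, the right side sums to at least a constant times $d(v)/d(C)$. Since $d(\hat B)\ge\eta\,d(C)/K$, property 2 follows with new constants $R$ and $c$. ⋄

**Proof of Lemma 3.3:** We use the chain rule and Pinsker's inequality [6], with natural logarithms. Let $Z$ be a uniformly random maximizer, and put $Y_a=(X_a,Z_a)$. The law of $(Y_a)$ is invariant under automorphisms of the tree.

Write leaves as strings in $[M]^h$. Let $*=(M,\dots,M)$, and let $C_0\supseteq\dots\supseteq C_h$ be the labels on the path to it. Let $a(j,i)$ be $*$ with coordinate $j+1$ changed to $i$. Fix $m<M$ and put $\kappa=hm\ln q/(M-m)$.

Consider the variables $Y_{a(l,i)}$ with $l\le j$ and $i\le m$. Given $C_j$ and their $X$-components, the vertices $X_{a(j,i)}$ for $m<i\le M$ are independent samples from $C_j$. By symmetry, each has the same mutual information with the $Z$-components, whose entropy is at most $hm\ln q$. Hence
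$$I\big(X_*\,;\,(Y_{a(l,i)})_{l\le j,\,i\le m}\ \big|\ C_j\big)\le\kappa. \tag{A.1}$$

Choose $k_0,\dots,k_{h-1}$ independently and uniformly from $\{0,\dots,m-1\}$, and condition on them. Put $\Pi_j=(Y_{a(l,i)})_{l\le j,\,i\le k_l}$ and $W_j=(C_j,\Pi_j)$.

We build an assignment of $G$ from the top down. A part $C\in\mathcal Q_j$ with $j<h$ receives a value of $\Pi_{j-1}$, which is empty for $j=0$. It draws $\Pi_j$ from the conditional law given that value and $C_j=C$. It passes the result to its children, which continue independently. A singleton $\{u\}\in\mathcal Q_h$ draws $x_u$ from the law of $Z_*$ given $\Pi_{h-1}$ and $X_*=u$. Conditioning on a null event is resolved arbitrarily.

Follow this procedure along a vertex $u$ drawn from $d$, and compare it with the true sequence $(C_0,\Pi_0,C_1,\dots,C_h,Z_*)$. The only difference is that the procedure draws $C_{j+1}$ without regard to $\Pi_j$. By (A.1), the relative entropy of the true law with respect to the rounded law is
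$$\sum_jI(C_{j+1};\Pi_j\mid C_j)\le h\kappa .$$
So the two laws of $(W_j,Y_*)$ are within $\theta=\sqrt{h\kappa/2}$ in total variation. If we append to each a second copy of $Y_*$, conditionally independent given $W_j$, they are within $3\theta$.

Put $\varphi_j((u,a),(v,b))=g_j(u,v)f_{uv}(a,b)\in[0,K]$. Since $g_j$ vanishes unless $u,v$ lie in different children, the expected payoff of $x$ on the edges of level $j$ is the mean of $\varphi_j$ on two such copies under the rounded law.

Under the true law, put $Y'_j=Y_{a(j,k_j+1)}$. By symmetry, the expected optimum of the sample is $\sum_j\mathbf E\,\varphi_j(Y_*,Y'_j)$, and $Y'_j$ has the same conditional law as $Y_*$ given $W_j$. The chain rule and (A.1) give
$$\mathbf E_{k_j}\,I(Y_*;Y'_j\mid W_j)=\frac1m\,I\big(Y_*;(Y_{a(j,i)})_{i\le m}\mid C_j,\Pi_{j-1}\big)\le\frac{\ln q+\kappa}m .$$
By Pinsker's inequality, the expected optimum of the sample is therefore at most
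$$\mathrm{val}+Kh\left(3\sqrt{h\kappa/2}+\sqrt{(\ln q+\kappa)/2m}\right).$$
Choose $m$ large, and then $M$ large. ⋄

**Proof of Lemma 4.3:** Repeatedly remove a nonempty set $A$ of at most $K$ vertices that has at most $\alpha|A|/2$ edges to the rest of the current graph. Let $U$ be what remains. Then $|U|>\alpha|H|/\Delta$, since otherwise deleting the edges inside $U$ as well would give a forbidden decomposition. From now on we work in $H[U]$. Every nonempty set $A$ of at most $K$ vertices has more than $\alpha|A|/2$ outgoing edges there.

Take a large even $m$, depending only on $\Delta$ and $\alpha$, and put $\ell=\lfloor\alpha m/8\rfloor$. Place $m$ variables over $\mathbb F_2$ on each edge. Give each vertex $v$ a list of $b_v=m\deg(v)/2+\ell\le\Delta m$ independent uniform linear forms in the variables on its edges. The number of forms exceeds the number of variables by $\ell|U|$.

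A set $A$ with $|A|\le K$ touches at least $\sum_{v\in A}b_v+\ell|A|$ variables. A fixed combination of forms that involves exactly the vertices of $A$ is a uniform form in those variables. So such a combination vanishes for some choice of coefficients with probability at most $2^{-\ell|A|}$.

At most $(e\Delta)^t$ connected sets of size $t$ contain a given vertex. Hence a vertex belongs to a dependency with connected support of size at most $K$ with probability at most $2e\Delta2^{-\ell}$. For large $m$ this is at most $\beta'=\ell/(4\Delta m)$.

Fix forms for which at most $\beta'|U|$ vertices are of this kind, and delete the forms at those vertices. Every dependency splits over the connected components of its support. So the remaining forms at any $K$ vertices are linearly independent. The number of forms still exceeds the number of variables by at least $3\ell|U|/4$.

In YES, the right-hand sides are the values of the forms at a uniform assignment. In NO, they are uniform bits. At any $K$ vertices they are uniform in both cases.

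In NO, take a union bound over assignments and over exceptional sets of at most $\beta'|U|$ vertices. Some assignment satisfies all equations outside such a set with probability at most $2^{|U|-\ell|U|/2}\le0.01$.

Finally, let the label of a vertex list the values on its edges, so that $q_0=2^{\lceil\Delta\rceil m}$ suffices. Its constraint is its system of equations, and each edge requires its two ends to agree. All constraints outside $H[U]$ are trivial. A labelling with $t$ violated constraints gives an assignment of the edge variables that fails at no more than $2t$ vertices. Thus $\beta=\beta'\alpha/2\Delta$ works. ⋄
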